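# The Price of Choosing Three or More Local Smoothing Parameters in Gaussian Deconvolution

Claude

*Autonomous unpublished manuscript*

Cardot (2002) estimates the solution of a linear inverse problem by a spline whose local roughness penalty is interpolated linearly from $N$ smoothing parameters, and leaves their data-driven choice open. This paper determines how well they can be chosen in his deconvolution model, with Gaussian kernel, Gaussian noise and equispaced design. The number $N$ is fixed, the parameters have bounded ratios, and there are at least $\sqrt n$ knots. For $N\le2$, the mean integrated squared error of the best deterministic choice can be matched up to a factor $n^{o(1)}$, uniformly over the unit ball of $L^2$. For every $N\ge3$, the smallest possible worst-case factor is $n^{1/3+o(1)}$. The lower bound holds for all estimators, and hence for every corrected form of cross validation.

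*AMS subject classifications:* 62G08; 62C20; 45Q05; 65D07.

*Key words and phrases:* deconvolution; local roughness penalties; smoothing parameter selection; oracle inequalities; lower bounds; Wronskians.

## 1. INTRODUCTION

In a deconvolution problem, a function $f\in L^2[0,1]$ has to be recovered from blurred and noisy measurements. We consider the model

$$Y_i=Kf(i/n)+\varepsilon_i,\quad i=1,\dots,n,\qquad Kf(t)=\int_0^1G(t-s)f(s)\,ds,\tag{1}$$

where $G(s)=\exp(-s^2/\delta^2)$. The singular values of $K$ decrease faster than geometrically, so the amount of regularization is decisive.

Following O'Sullivan (1986) and Ruppert and Carroll (2000), Cardot (2002) lets this amount vary with the location. His theorems bound the error in estimating $Kf$. His simulation study, carried out in model (1), concerns $f$ itself, and shows a clear gain when six interpolated smoothing parameters are tuned with knowledge of $f$. He reports that generalized cross validation (GCV) seems to fail with several parameters, and proposes to look for a version that is penalized for their number.

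The existing theory of parameter choice does not say whether such a correction can succeed. Varying penalties have been studied mainly in direct regression (Pintore *et al.*, 2006; Wang *et al.*, 2013). For the error in $Kf$, a choice between several penalties is almost free (Bellec and Yang, 2019). For the error in $f$, there are oracle inequalities for filters of the singular value decomposition, including severely ill-posed cases (Cavalier *et al.*, 2002; Golubev, 2010). Local penalties are not such filters. Lucka *et al.* (2017) describe the weaknesses of particular risk estimates, which leaves room for better criteria.

We show that no criterion can succeed uniformly, and we find the exact exponent of the loss. Under the assumptions of Section 3, let $R$ be the risk of the best deterministic parameters. With one or two parameters, the risk $R$ can be attained from the data up to a factor $n^{o(1)}$. With any fixed number $N\ge3$, the best possible guarantee is $\min(1,\sqrt n\,R^{3/2})$, again up to such a factor. In particular, no estimator has a uniform polynomial rate over the functions for which the best parameters give the rate $n^{-1/3}$.

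The reason is the following. When a weight $\rho$ gives a small risk, $\rho^2f^{(m)}$ is close to a function that behaves like a polynomial of some degree $J$, where $m$ is the order of the penalty. If $\rho$ is known, about $J$ moments of $f$ determine this function. If the ratio of two weights has a corner, about $2J$ moments are needed to separate the two models, and the singular value of index $2J$ is roughly the square of that of index $J$. The harder part is to show that about $2J$ moments suffice for any fixed number of corners.

Two ideas are borrowed. That estimation over a union of classes is governed by pairs of classes is known from Cai and Low (2004) and Juditsky and Nemirovski (2021). Our bound on the number of moments is a quantitative version of the Wronskian method of Chudnovsky and Chudnovsky (1983), Osgood (1985) and Steinmetz (1986). The exact vanishing of moments of piecewise analytic functions is studied by Batenkov and Binyamini (2013).

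Section 2 defines the estimators and Section 3 states the results. Section 4 relates them to Cardot's experiment. The proofs are in Section 5.

## 2. SPLINE ESTIMATES WITH INTERPOLATED PENALTIES

Fix integers $m\ge1$ and $q\ge m+2$. Let $S_{qk}$ be the space of splines of order $q$ on $[0,1]$ with $k$ equispaced interior knots, and let $B_1,\dots,B_{k+q-m}$ be the normalized B-splines of $S_{(q-m)k}$. We write $\|\cdot\|$ for the norm of $L^2[0,1]$, and

$$K_nf=(Kf(i/n))_{i\le n},\qquad \|u\|_n^2=n^{-1}\sum u_i^2 .$$

For a positive function $\rho$, put $\rho_j=\rho(x_j)$ with $x_j=(j-1)/(k+q-m-1)$. Cardot's estimator $\hat f_\rho$ minimizes

$$\|Y-K_ng\|_n^2+\Big\|\sum_j\rho_j\beta_jB_j\Big\|^2\quad\text{over } g\in S_{qk},\quad\text{where } g^{(m)}=\sum_j\beta_jB_j.\tag{2}$$

Fix $\Lambda>1$. For $N\ge2$, let $\xi_i=i/(N-1)$ and $I_i=[\xi_{i-1},\xi_i]$. Let $\mathcal P_N$ be the set of positive continuous functions on $[0,1]$ that are affine on each $I_i$ and satisfy $\max\rho\le\Lambda\min\rho$. Apart from this ratio bound and the rounding of indices, this is the interpolation scheme of Cardot (2002, Section 4).

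The set $\mathcal P_1$ consists of the positive constants and gives O'Sullivan's estimator. In that case we put $\xi_0=0$, $\xi_1=1$ and $I_1=[0,1]$.

The *oracle risk* is

$$R_N(f)=\inf_{\rho\in\mathcal P_N}\mathbb E_f\|\hat f_\rho-f\|^2.$$

A *selection rule* is a measurable function $\hat\rho$ of the data with values in $\mathcal P_N$.

## 3. ASYMPTOTIC RESULTS

The quantities $\delta,m,q,N,\Lambda$ do not depend on $n$. We use two assumptions.

(H.1) The $\varepsilon_i$ in (1) are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ fixed and known.

(H.2) The number of knots satisfies $k\ge\sqrt n$.

Let $\mathcal F^0$ be the unit ball of $L^2[0,1]$. Let $\mathcal F^m\subset\mathcal F^0$ be the unit ball of $C^m[0,1]$ for the norm $\max_{j\le m}\|f^{(j)}\|_\infty$.

**THEOREM 3.1.** *Assume (H.1), $N\ge3$, and $k\ge n^c$ for some $c>0$. Let $1/3\le a<1$. There is a constant $C$ such that, for every large $n$, one can find $f_1,f_2\in\mathcal F^m$ with $R_N(f_1)\le n^{-a}$ and $R_N(f_2)\le n^{-a}$ for which every estimator $\tilde f$ satisfies*

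$$\max_{l=1,2}\mathbb E_{f_l}\|\tilde f-f_l\|^2\ \ge\ n^{-(3a-1)/2-C/\log\log n}.$$

**THEOREM 3.2.** *Assume (H.1) and (H.2). There is a selection rule $\hat\rho$ such that, for every $\eta>0$, all large $n$ and all $f\in\mathcal F^0$,*

$$\mathbb E_f\|\hat f_{\hat\rho}-f\|^2\le\begin{cases}n^\eta R_N(f),&N\le2,\\[2pt] n^\eta\min\{1,\sqrt n\,R_N(f)^{3/2}\},&N\ge3.\end{cases}$$

**COROLLARY 3.1.** *Assume (H.1), (H.2) and $N\ge3$, and let $\mathcal F^m\subset\mathcal F\subset\mathcal F^0$. Then*

$$\inf_{\hat\rho}\ \sup_{f\in\mathcal F}\frac{\mathbb E_f\|\hat f_{\hat\rho}-f\|^2}{R_N(f)}=n^{1/3+o(1)},$$

*and, for $0<a<1$,*

$$\inf_{\hat\rho}\ \sup_{f\in\mathcal F,\ R_N(f)\le n^{-a}}\mathbb E_f\|\hat f_{\hat\rho}-f\|^2=n^{-(3a-1)_+/2+o(1)}.$$

*Both statements remain true when the infimum is taken over all estimators.*

Indeed, the upper bounds follow from Theorem 3.2 and the inequality $\min(1,\sqrt nR^{3/2})\le n^{1/3}R$. The lower bounds follow from Theorem 3.1, which is applied with $a=1/3$ for the first statement and for the range $a<1/3$.

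*Remark 3.1.* The proof of Theorem 3.1 uses only two vectors of smoothing parameters. They differ in one entry, by the factor $\Lambda$, which may be arbitrarily close to one. The lower bound therefore persists if the ratio bound is removed, or if the oracle also chooses $k$. Theorem 3.2 is not claimed for these larger families.

*Remark 3.2.* The rule of Theorem 3.2 uses $\sigma$ and the bound $\|f\|\le1$. Its purpose is to show that the exponents are exact, and it is not a practical algorithm.

*Remark 3.3.* The functions of Theorem 3.1 satisfy $\|K_n(f_1-f_2)\|_n^2\le\sigma^2/n$. The obstruction is thus invisible in the semi-norms of Cardot's Theorems 3.1 and 3.2.

## 4. CONSEQUENCES FOR THE SIMULATION STUDY

Cardot's experiment uses model (1) with $\delta=0.08$, $q=4$ and $m=2$. It compares $N=1$ with $N=6$, choosing the parameters in each sample to minimize a discretized $L^2$ distance to the true function. Since

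$$\mathbb E_f\inf_\rho\|\hat f_\rho-f\|^2\le R_N(f),$$

Theorem 3.1 applies all the more to tuning that minimizes the $L^2$ error sample by sample.

With six parameters, no modification of GCV can therefore stay within a factor $n^{1/3-\eta}$ of this benchmark over the unit ball of $C^2$. The exponent in Corollary 3.1 is the same for three parameters as for six. The loss appears as soon as the weight is allowed one interior corner.

These conclusions are asymptotic and concern the worst case. The functions $f_1,f_2$ depend on $n$, and the $o(1)$ terms decrease slowly. We make no numerical claim about Cardot's test function at $n=400$.

## 5. PROOFS

We first fix the notation, then prove the two theorems. The technical lemmas are stated and proved in Section 5.3.

Define $L$ by $L^L=n$, so that $L\sim\log n/\log\log n$. We write

$$A\lesssim B\quad\text{if}\quad A\le e^{CL}B\ \text{ for all large } n.$$

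Constants and thresholds depend only on quantities fixed independently of $n$. They never depend on $f,\rho,k$ or on the integer $J$ used below. Note that $e^{CL}=n^{o(1)}$, and that $L^j\lesssim j!\lesssim L^j$ for $j=O(L)$.

Put $|h|_r=\max_{|z|\le r}|h(z)|$. For polynomials of degree $O(L)$, the largest coefficient, the norm $|\cdot|_r$ for fixed $r$, and the $L^2$ norm on a fixed interval are equivalent in the sense of $\lesssim$.

We use two standard facts about analytic functions. Let $\Omega$ be a bounded domain containing a closed segment $E$ and a compact set $E'$. There are $C$ and $\theta\in(0,1)$ such that, for $h$ analytic on $\Omega$,

$$\sup_{E'}|h|\le C\|h\|_{L^2(E)}^\theta\big(\sup_\Omega|h|\big)^{1-\theta}.\tag{3}$$

This follows from the two-constants theorem (Ransford, 1995, Section 4.3), Cauchy's estimates, and $\sup_E|h|^2\le C\|h\|_{L^2(E)}\|h\|_{C^1(E)}$. Next, if $P$ is a polynomial of bounded degree and $h$ is entire, then

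$$|P|_1|h|_1\le C|Ph|_2,\tag{4}$$

because $|P|\ge c|P|_1$ on some circle $|z|=r$ with $1\le r\le2$.

Let $c_j=(2/\delta^2)^j/j!$. For a function or distribution $\mu$ supported in $[0,1]$, put $K\mu(z)=\mu(G(z-\cdot))$ and $\mu_j=\mu(Gs^j)$. Expanding $e^{2sz/\delta^2}$ gives

$$K\mu(z)=G(z)\sum_jc_j\mu_jz^j,\qquad \mu(\overline{K\mu})=\sum_jc_j|\mu_j|^2.\tag{5}$$

Let $\mathcal G_J=\{GP:\deg P<J\}$, and let $\Pi_J$ be the orthogonal projection on this space. Let $\mathcal W_J$ be the space of entire functions $w$ with $w^{(m)}\in K\mathcal G_J$. Let $\mathcal W_J^p$ be the complex linear span of the products $Pw$ with $\deg P\le p$ and $w\in\mathcal W_J$.

Let $V$ denote $m$-fold integration from $0$. Its adjoint satisfies $(V^*\phi)^{(m)}=(-1)^m\phi$.

Finally, write $\rho=\sqrt\alpha\,\omega$ with $\max\omega=1$. On $S_{(q-m)k}$ define

$$\Big[\sum\beta_jB_j,\sum\beta'_jB_j\Big]_\omega=\Big\langle\sum\omega(x_j)\beta_jB_j,\sum\omega(x_j)\beta'_jB_j\Big\rangle .$$

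Define $T_\omega w\in S_{(q-m)k}$ by $[T_\omega w,v]_\omega=\langle w,v\rangle$ for all $v\in S_{(q-m)k}$. By (2), the mean $\bar f=\mathbb E_f\hat f_\rho$ is the unique element of $S_{qk}$ such that

$$\alpha[\bar f^{(m)},g^{(m)}]_\omega=\langle K_n^*K_n(f-\bar f),g\rangle\qquad\text{for all } g\in S_{qk}.\tag{6}$$

The variance $v_\rho=\mathbb E_f\|\hat f_\rho-\bar f\|^2$ does not depend on $f$.

### 5.1. Lower Bound

Put

$$x=\frac{1-a}2\in(0,\tfrac13],\qquad\alpha=n^{-2x}\log n,\qquad J=\lfloor3xL/4\rfloor.$$

Let $\omega_1=1$. Let $\omega_2=1$ on $[\xi_1,1]$, and let $\omega_2=\ell$ on $I_1$, where $\ell$ is affine with $\ell(0)=1/\Lambda$ and $\ell(\xi_1)=1$. Both weights $\sqrt\alpha\,\omega_l$ belong to $\mathcal P_N$. By Lemma 5.2(ii), their variances are at most $n^{-a}/2$ for large $n$.

**5.1.1. Functions with a small bias.** Let $\Phi$ be the span of the first $J$ right singular functions of $K_n$. By Lemma 5.1, each $\phi\in\Phi$ equals $K_n^*u$ with $\|u\|_n\lesssim L^J\|\phi\|$. Now $K_n^*u=K\mu$ for a measure $\mu$ of total variation at most $\|u\|_n$. Lemma 5.3(i) therefore gives

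$$|\phi|_4\lesssim\|\phi\|,\qquad\phi\in\Phi.\tag{7}$$

Let $\Phi_0$ consist of the elements of $\Phi$ orthogonal to the polynomials of degree less than $m$. Its dimension is at least $J-m$. For $\phi\in\Phi_0$, let $b_\phi\in\Phi$ solve $K_n^*K_nb_\phi=\phi$, and define the linear maps

$$\Psi_l\phi=VT_{\omega_l}V^*\phi+\alpha b_\phi,\qquad l=1,2.$$

For $g\in S_{qk}$, the function $g-Vg^{(m)}$ is a polynomial of degree less than $m$. Hence

$$[T_{\omega_l}V^*\phi,g^{(m)}]_{\omega_l}=\langle\phi,Vg^{(m)}\rangle=\langle\phi,g\rangle.$$

By (6), when $f=\Psi_l\phi$ and $\rho=\sqrt\alpha\,\omega_l$, we have exactly $f-\bar f=\alpha b_\phi$. Lemma 5.1, (7) and Lemma 5.2(i) give

$$\|\alpha b_\phi\|_{C^m}\lesssim\alpha L^{2J}\|\phi\|\lesssim n^{-x/2}\|\phi\|,\qquad\|\Psi_l\phi\|_{C^m}\lesssim\|\phi\|.\tag{8}$$

The space $\Phi_0\times\Phi_0$ has dimension at least $2J-2m$. So there are $\phi_1,\phi_2\in\Phi_0$ with $\max_l\|\phi_l\|=1$ such that $d=\Psi_1\phi_1-\Psi_2\phi_2$ is orthogonal to $\mathcal G_{2J-2m-1}$. By Lemma 5.1(i),

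$$\|K_nd\|_n\lesssim L^{-2J}\lesssim n^{-3x/2}.\tag{9}$$

**5.1.2. Separation.** We show that $\|d\|\gtrsim1$. Put $w_l=V^*\phi_l$ and $g=V(w_1-w_2/\omega_2^2)$. By (7), $|w_l|_4\lesssim1$. By (8) and Lemma 5.2(i),

$$\|d-g\|\lesssim k^{-1}+n^{-x/2}.$$

Since $k\ge n^c$, it suffices to prove that $\|g\|\gtrsim1$.

Let $h_1=\ell^2w_1-w_2$ and $h_2=w_1-w_2$. Then $\omega_2^2g^{(m)}=h_i$ on $I_i$ for $i=1,2$. This is where $N\ge3$ is used. With $\chi_i(s)=(s-\xi_{i-1})^m(\xi_i-s)^m$, integration by parts gives

$$\int_{I_i}\chi_ih_i^2=(-1)^m\int_{I_i}(\chi_i\omega_2^2h_i)^{(m)}g\lesssim\|g\|.\tag{10}$$

Applying (3) with the middle third of $I_i$, we obtain $|h_i|_3\lesssim\|g\|^\theta$ for some fixed $\theta>0$.

Now $h_1-h_2=(\ell^2-1)w_1$, and $\ell^2-1$ is a fixed nonzero polynomial. The maximum principle, on a circle of radius between 2 and 3 that avoids its zeros, gives $|w_1|_2\lesssim\|g\|^\theta$. The same bound follows for $w_2=w_1-h_2$. By Cauchy's estimates,

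$$1=\max_l\|w_l^{(m)}\|\lesssim\|g\|^\theta,$$

as required.

**5.1.3. Conclusion.** Set

$$f_l=e^{-C_0L}n^{(3x-1)/2}\Psi_l\phi_l.$$

Recall that $3x\le1$ and $2x-1=-a$. If $C_0$ is large enough, (8) shows that $f_l\in\mathcal F^m$ and that its squared bias under $\sqrt\alpha\,\omega_l$ is at most $n^{-a}/2$. Thus $R_N(f_l)\le n^{-a}$.

For large $C_0$, (9) also gives $\|K_n(f_1-f_2)\|_n\le\sigma/\sqrt n$. The two laws of $Y$ then have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. Le Cam's two-point inequality yields

$$\max_l\mathbb E_{f_l}\|\tilde f-f_l\|^2\ge\frac{\|f_1-f_2\|^2}{16}\gtrsim n^{3x-1}=n^{-(3a-1)/2}.$$

This proves Theorem 3.1. ∎

### 5.2. Upper Bound

Put $\kappa=1$ if $N\le2$ and $\kappa=2$ if $N\ge3$. Fix $\eta\in(0,1)$. In this section $1\le J\le L/2$.

**5.2.1. Functions with a small oracle risk.** Suppose that $\|f\|\le1$ and that $\rho=\sqrt\alpha\,\omega\in\mathcal P_N$ has risk at most $\gamma^2\le1$. We claim that there is $g\in C^m[0,1]$ with

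$$\omega^2g^{(m)}\in\mathcal W_J,\qquad\|f-g\|\lesssim\gamma+n\gamma^3L^{-2J}.\tag{11}$$

Let $b=f-\bar f$. Then $\|b\|\le\gamma$. Lemma 5.2(iii) gives $\alpha^{-1}\lesssim n\gamma^2$ and $\gamma\ge\sigma/\sqrt n$. Testing (6) on the functions $Vv$, $v\in S_{(q-m)k}$, shows that

$$\bar f^{(m)}=\alpha^{-1}T_\omega V^*K_n^*K_nb.$$

Define

$$w=\alpha^{-1}V^*K\Pi_JKb\in\mathcal W_J,\qquad g=\bar f+V(w/\omega^2-\bar f^{(m)}).$$

By Lemma 5.1,

$$\|K_n^*K_n-K\Pi_JK\|\le C/n+\|K(I-\Pi_J)\|^2\lesssim n^{-1}+L^{-2J}.$$

Lemmas 5.2(i) and 5.3(ii) then give

$$\|f-g\|\lesssim\gamma+n\gamma^3(n^{-1}+L^{-2J})+k^{-1}\|w\|.$$

Integrating by parts as in (10), and using Lemma 5.3(ii) on both sides, we get

$$\|w\|^2\lesssim\int_{I_1}\chi_1w^2\lesssim\|w\|\|g\|.$$

Hence $\|w\|\lesssim1+\|f-g\|$. Since $k^{-1}\le n^{-1/2}\le\gamma/\sigma$, the term containing $\|f-g\|$ is absorbed in the left side, and (11) follows.

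**5.2.2. Recovery from moments.** Let $g=g_1-g_2$, where $\omega_l^2g_l^{(m)}=w_l\in\mathcal W_J$, and where $\omega_1,\omega_2$ are now any elements of $\mathcal P_N$ with maximum one. We claim that

$$\|g\|\lesssim\max_{j\le\kappa J+3\eta L}\Big|\int_0^1gGs^j\,ds\Big|.\tag{12}$$

Let $\ell_{li}$ be the affine function equal to $\omega_l$ on $I_i$, and put

$$Q=s^m(1-s)^m\prod_i(\ell_{1i}\ell_{2i})^2,\qquad Q_i=Q/(\ell_{1i}\ell_{2i})^2.$$

These polynomials have bounded degrees and coefficients. Also $|Q_i|_1\ge c>0$, because $|\ell_{li}|_1\ge1/\Lambda$. On $I_i$, the function $Qg^{(m)}$ equals

$$h_i=Q_i(\ell_{2i}^2w_1-\ell_{1i}^2w_2).$$

Use successively (4), Lemma 5.5, and $m$ integrations by parts:

$$\|g^{(m)}\|\le C\max_i|h_i|_2\lesssim\max_{j<\kappa J+\eta L}\Big|\int Qg^{(m)}s^j\Big|\lesssim\max_{j\le\kappa J+2\eta L}\Big|\int gs^j\Big|.$$

There are no boundary terms, since $g\in C^m[0,1]$ and $Q$ vanishes to order $m$ at both ends. The same bound holds for $\|g\|$, because

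$$\|g\|\le C\Big(\|g^{(m)}\|+\max_{j<m}\Big|\int gs^j\Big|\Big).$$

Finally, let $P$ be the Taylor polynomial of $1/G$ of degree $\lfloor\eta L\rfloor$. The sum of the absolute values of its coefficients is bounded, and $\|1-GP\|_\infty\lesssim n^{-\eta/2}$. Replacing $s^j$ by $GPs^j$ and absorbing the error proves (12).

**5.2.3. A modulus of continuity.** Suppose that $f_1,f_2\in\mathcal F^0$ and $\gamma\ge n^{-1/2}$ satisfy

$$\max_lR_N(f_l)<\gamma^2,\qquad\|K_n(f_1-f_2)\|_n\le4n^{-1/2}\log n.$$

We show that, for large $n$, the distance $\Delta=\|f_1-f_2\|$ satisfies

$$\Delta^2\le n^{8\eta}\gamma^2(\sqrt n\,\gamma)^{\kappa-1}.\tag{13}$$

This is trivial if $\gamma>1$ or $\Delta\le\gamma n^{2\eta}$. Otherwise write $\gamma=n^{x-1/2}$ and $\Delta=\gamma n^y$, with $0\le x\le1/2$ and $y>2\eta$. Let $J$ be the least positive integer with $L^{2J}\ge n^{2x-y+\eta}$. Then

$$J\le\tfrac12(2x-y+\eta)_+L+1\le L/2.$$

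Applying (11) to $f_1$ and $f_2$ gives a function $g=g_1-g_2$ with $\|f_1-f_2-g\|\lesssim\Delta n^{-\eta}$. By (12), some $j\le\kappa J+3\eta L$ therefore satisfies

$$\Big|\int(f_1-f_2)Gs^j\Big|\gtrsim\Delta.$$

By (5) and Lemma 5.1(ii),

$$L^{-j}\Delta^2\lesssim\langle K(f_1-f_2),f_1-f_2\rangle\lesssim\Delta n^{-1/2}.$$

Thus $n^{x+y}\lesssim L^j$, and for large $n$

$$x+y\le\frac\kappa2(2x-y+\eta)_++4\eta.$$

If the positive part vanishes, then $y\le4\eta$. If it does not, then $y\le3\eta$ for $\kappa=1$, and $y\le x/2+5\eta/2$ for $\kappa=2$. In each case $y\le(\kappa-1)x/2+4\eta$, which is (13).

**5.2.4. The selection rule.** Let $\Pi$ project $\mathbb R^n$ on the first $\lfloor2L/3\rfloor$ left singular vectors of $K_n$. By Lemma 5.1, $\|(I-\Pi)K_n\|\le n^{-1/2}$ for large $n$.

Fix a dense sequence in $\mathcal F^0$, and call a term $g$ *compatible* if

$$\|\Pi(Y-K_ng)\|_n<n^{-1/2}\log n.$$

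Let $\tilde f$ be the first compatible term whose oracle risk is less than twice the infimum over all compatible terms. This infimum is at least $\sigma^2/n$. If no term is compatible, put $\tilde f=0$.

A chi-square tail bound shows that $\|\Pi\varepsilon\|_n<n^{-1/2}\log n$ with probability at least $1-1/n$. The function $R_N$ is an infimum of continuous functions, so it is upper semicontinuous. On this event we therefore have

$$R_N(\tilde f)<2R_N(f),\qquad\|K_n(\tilde f-f)\|_n\le4n^{-1/2}\log n.$$

Apply (13) with $\gamma^2=2R_N(f)+1/n\le CR_N(f)$. Since $\|\tilde f-f\|\le2$ always, and $R_N(f)\ge\sigma^2/n$, we obtain

$$\mathbb E_f\|\tilde f-f\|^2\le\min\big\{4,\ Cn^{8\eta}R_N(f)\,(nR_N(f))^{(\kappa-1)/2}\big\}.$$

Now let $\hat\rho$ be the first term of a dense sequence in $\mathcal P_N$ that minimizes $\|\hat f_\rho-\tilde f\|$ to within $1/n$. Since $\hat f_\rho$ is continuous in $\rho$,

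$$\|\hat f_{\hat\rho}-f\|\le2\|\tilde f-f\|+\inf_\rho\|\hat f_\rho-f\|+1/n.$$

The middle term has mean square at most $R_N(f)$, and $R_N(f)\le C$ by Lemma 5.2(ii) with $\rho=1$. The rule does not depend on $\eta$, which is arbitrary. This proves Theorem 3.2. ∎

### 5.3. Technical Lemmas

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $K_n$. For the continuous operator, the decay described next is classical (Widom, 1964).

**LEMMA 5.1.** *Let $1\le J\le2L/3$.*

(i) $\|K(I-\Pi_J)g\|_\infty\lesssim L^{-J}\|g\|$.

(ii) $\|K_n^*K_n-K^2\|\le C/n$ *and* $\|Kg\|\le\|K_ng\|_n+C\|g\|/n$.

(iii) $\|K_ng\|_n\gtrsim L^{-J}\|g\|$ *for $g\in\mathcal G_J$, and* $L^{-J}\lesssim\lambda_J\lesssim L^{-J}$.

*Proof.* For (i), the terms with $j<J$ vanish in (5), and $\sum_{j\ge J}c_j\lesssim L^{-J}$.

For (ii), the kernel of $K_n^*K_n$ is a Riemann sum for that of $K^2$, and $Kg$ has Lipschitz constant at most $C\|g\|$.

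For (iii), let $g=GP\in\mathcal G_J$. Expanding $P$ gives

$$\|g\|^2\lesssim\|g\|\max_{j<J}\Big|\int gGs^j\Big|.$$

Hence $\langle Kg,g\rangle\gtrsim L^{-J}\|g\|^2$ by (5). Since $L^{-J}\ge n^{-2/3}$, the first assertion follows from (ii). The min-max principle then gives the lower bound for $\lambda_J$. The upper bound follows from (i) with $J-1$ in place of $J$, the case $J=1$ being trivial. ∎

Write $\hat f_\rho=A_\rho Y$, where $A_\rho$ maps $(\mathbb R^n,\|\cdot\|_n)$ into $L^2$. Then $v_\rho=\sigma^2n^{-1}\|A_\rho\|_{HS}^2$.

**LEMMA 5.2.** *Let $\rho=\sqrt\alpha\,\omega\in\mathcal P_N$.*

(i) $\|T_\omega w\|\le C\|w\|$, $\ \|T_\omega w-w/\omega^2\|\le Ck^{-1}\|w\|_{C^1}$, *and* $\|T_\omega w\|_\infty\le C\|w\|_{C^1}$.

(ii) *If $\alpha\le1$, then $\|A_\rho\|_{HS}^2\le C/\alpha$.*

(iii) *We always have $v_\rho\ge\sigma^2/n$. If (H.2) holds and $v_\rho\le1$, then $\alpha^{-1}\lesssim nv_\rho$.*

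*Proof.* (i) The squared norm $\|\sum\beta_jB_j\|^2$ lies between two constant multiples of $k^{-1}\sum\beta_j^2$ (de Boor, 1978). Thus $[h,h]_\omega$ lies between two constant multiples of $\|h\|^2$, which gives the first bound.

The functions $\omega$ are uniformly Lipschitz, and $|s-x_j|\le C/k$ on the support of $B_j$. Therefore

$$|[h,v]_\omega-\langle\omega^2h,v\rangle|\le Ck^{-1}\|h\|\|v\|.$$

Take $h=\sum(w/\omega^2)(x_j)B_j$, so that $\|h-w/\omega^2\|_\infty\le Ck^{-1}\|w\|_{C^1}$. With $v=T_\omega w-h$, we get $[v,v]_\omega\le Ck^{-1}\|w\|_{C^1}\|v\|$. This gives the second bound. The third follows from $\|v\|_\infty\le C\sqrt k\|v\|$.

(ii) By (5), $K$ is injective. So $K_n$ is bounded below on the polynomials of degree less than $m$, uniformly for large $n$. It follows that

$$\|g\|_{H^m}\le C(\|K_ng\|_n+\|g^{(m)}\|).$$

This also shows that (2) has a unique minimizer. For $g=A_\rho u$, the normal equations give

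$$\|K_ng\|_n^2+\alpha[g^{(m)},g^{(m)}]_\omega=\langle u,K_ng\rangle_n\le\|u\|_n^2.$$

Thus $A_\rho$ has norm at most $C\alpha^{-1/2}$ as a map into $H^m$. The embedding of $H^m$ in $L^2$ is Hilbert–Schmidt, which proves (ii).

(iii) Constants are reproduced and $\|K_n\|\le1$, so $\|A_\rho\|\ge1$. This gives the first assertion.

Let $J\le2L/3$ and $g\in\mathcal G_J$. Since $q-m\ge2$, spline approximation provides $h\in S_{qk}$ with

$$\|g-h\|_{H^m}\le Ck^{-2}\|g\|_{C^{m+2}}\lesssim\|g\|/n.$$

The matrix $H=K_nA_\rho$ is symmetric, and $\langle u,(I-H)u\rangle_n$ is the minimum of (2) for the data $u$. Take $u=K_ng$ and compare with $h$. Lemma 5.1(iii) gives

$$\langle u,(I-H)u\rangle_n\lesssim(n^{-2}+\alpha)L^{2J}\|u\|_n^2.$$

So there is a constant $C_0$ such that, whenever $\alpha L^{2J}\le e^{-C_0L}$, the matrix $H$ has $J$ eigenvalues at least $1/2$. In that case $\lambda_J\|A_\rho\|\ge1/2$, and hence $nv_\rho\gtrsim L^{2J}$.

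If this condition fails at $J=1$, then $\alpha^{-1}\lesssim1\lesssim nv_\rho$. It cannot hold at $J=\lfloor2L/3\rfloor$, because $v_\rho\le1$. In the remaining case, the largest $J$ for which it holds satisfies $\alpha^{-1}\lesssim L^{2J}\lesssim nv_\rho$. ∎

The next lemma shows that the elements of $\mathcal W_J^p$ grow like polynomials of degree $J$, even when they result from strong cancellation.

**LEMMA 5.3.** *Let $1\le J\le L/2$. The following bounds are uniform in $1\le r\le\sqrt L$.*

(i) *If $l$ is fixed and $|\mu(\varphi)|\le A\|\varphi\|_{C^l[0,1]}$ for all $\varphi$, then $|K\mu|_r\lesssim r^J(\|K\mu\|+AL^{-J})$.*

(ii) *If $p$ and an interval $I\subset[0,1]$ are fixed, then $|h|_r\lesssim r^J\|h\|_{L^2(I)}$ for all $h\in\mathcal W_J^p$.*

*Proof.* (i) We have $|\mu_j|\le CA(j+1)^l$. Hence

$$\sum_{j\ge J}c_j|\mu_j|r^j\le CA\frac{(Cr)^Je^{Cr}}{J!}\lesssim Ar^JL^{-J}.$$

By (5), the polynomial $\sum_{j<J}c_j\mu_jz^j$ therefore has $L^2[0,1]$ norm $\lesssim\|K\mu\|+AL^{-J}$. Its coefficients obey the same bound. Since $|G|_r\le e^{L/\delta^2}$, assertion (i) follows.

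(ii) Let $\mathcal D_l$ be the space of complex distributions

$$\mu(\varphi)=\int_0^1GP\varphi+\sum_{i<l}\big(y_i\varphi^{(i)}(0)+y_i'\varphi^{(i)}(1)\big),\qquad\deg P<J+l.$$

Differentiation and multiplication by $s$ both map $\mathcal D_l$ into $\mathcal D_{l+1}$. Moreover,

$$(K\mu)'=K\mu',\qquad zK\mu=K\big(s\mu-\tfrac{\delta^2}2\mu'\big).$$

By Leibniz's formula, $h^{(m+p)}=K\mu$ for some $\mu\in\mathcal D_l$ with $l=2p$.

Let $A$ be the largest modulus among the $y_i$, the $y_i'$ and the coefficients of $P$. Then

$$A\lesssim\max_{j<J+3l}|\mu_j|.$$

Indeed, testing $\mu$ on $G\bar Ps^l(1-s)^l$ removes the boundary terms and bounds $P$. Testing on $Gs^j$ for $j<2l$ then bounds the boundary coefficients, by Hermite interpolation.

By (5) and Cauchy's estimates,

$$L^{-J}A^2\lesssim\mu(\overline{K\mu})\lesssim A\|K\mu\|_{C^l}\lesssim A|h|_2.$$

Part (i) now gives $|h^{(m+p)}|_r\lesssim r^J|h|_2$. Integrating $m+p$ times from $0$ gives $|h|_r\lesssim r^J|h|_2$. In particular $|h|_3\lesssim|h|_2$, and (3) then yields $|h|_2\lesssim\|h\|_{L^2(I)}$. ∎

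In the last two lemmas, $\Omega=\{z:|z-3|<1\}$ and $E=[3,\,3.01]$.

**LEMMA 5.4.** *Let $u_1,\dots,u_D$ be analytic on $\Omega$, with $D$ bounded. Suppose that $\sup_\Omega|u_j|\lesssim1$, and that $\|\sum y_ju_j\|_{L^2(E)}\gtrsim\max|y_j|$ for all $y\in\mathbb C^D$. Then their Wronskian $W$ satisfies $\sup_E|W|\gtrsim1$.*

*Proof.* We use the minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11) in the following form. If $h$ is analytic and bounded by $B$ on $|z-z_0|\le3/4$, and $h(z_0)=1$, then $|h|\ge B^{-C}$ on some circle with centre $z_0$ and radius in $[1/16,1/8]$. Here $C$ is an absolute constant.

Let $W_l$ be the Wronskian of $u_1,\dots,u_l$. By Cauchy's estimates, $|W_l|\lesssim1$ on fixed compact subsets of $\Omega$. The assertion holds for $W_1$. Suppose that $|W_l(z_0)|\gtrsim1$ for some $z_0\in E$. Then $|W_l|\gtrsim1$ on a circle $\Gamma$ as above, and $\Gamma$ surrounds $E$.

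Near $\Gamma$, define functions $y_j(z)$ by

$$\sum_{j\le l}y_ju_j^{(i)}=u_{l+1}^{(i)},\qquad0\le i<l.$$

Differentiating shows that $\sum_jy_j'u_j^{(i)}$ is zero for $i<l-1$ and equals $W_{l+1}/W_l$ for $i=l-1$. By Cramer's rule, $|y_j'|\lesssim|W_{l+1}|$ on $\Gamma$. Fix $z_1\in\Gamma$. Then

$$\Big|u_{l+1}-\sum_jy_j(z_1)u_j\Big|\lesssim\sup_\Gamma|W_{l+1}|$$

on $\Gamma$, and hence on $E$ by the maximum principle. The hypothesis gives $\sup_\Gamma|W_{l+1}|\gtrsim1$. Since $\Gamma$ lies in the fixed disc $|z-3|\le1/4$, (3) gives $\sup_E|W_{l+1}|\gtrsim1$. ∎

**LEMMA 5.5.** *Fix an integer $p$ and $\eta\in(0,1)$. Let $1\le J\le L/2$ and $w_1,w_2\in\mathcal W_J$. Suppose that $h$ coincides on each $I_i$ with $h_i=P_iw_1+\tilde P_iw_2$, where $P_i,\tilde P_i$ are polynomials of degree at most $p$. Then, with $\kappa$ as in Section 5.2,*

$$\max_i|h_i|_2\lesssim\max_{j<\kappa J+\eta L}\Big|\int_0^1hs^j\,ds\Big|.$$

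*Proof.* Normalize so that $\max_i|h_i|_2=1$. Denote the right side by $\tau$, and put $M=\lceil\kappa J+\eta L\rceil$. Fix an integer $\nu\ge(p+1)/\eta$.

Let $U$ be the span of the functions $z^jh_i$ with $j<\nu$. Then $U\subset\mathcal W_J^{p+\nu}$, and

$$D=\dim U\le\kappa\nu+2p.\tag{14}$$

Indeed, for $N\le2$ there is only one $h_i$. In general, $U$ lies in the span of the functions $z^jw_1$ and $z^jw_2$ with $j<\nu+p$. Let $u_1,\dots,u_D$ be a basis of $U$ that is orthonormal in $L^2[0,1]$.

On $\mathbb C\setminus[0,1]$, consider

$$F(z)=\int_0^1\frac{h(s)}{z-s}\,ds=\sum_ih_i(z)\log\frac{z-\xi_{i-1}}{z-\xi_i}+\sum_i\int_{I_i}\frac{h_i(s)-h_i(z)}{z-s}\,ds.\tag{15}$$

The last sum is entire. Let $W$ be the Wronskian of

$$F,\ zF,\ \dots,\ z^{\nu-1}F,\ u_1,\ \dots,\ u_D.$$

By (15), analytic continuation around the nodes adds to each $z^jF$ an element of $U$. This leaves $W$ unchanged, so $W$ is single valued outside the nodes. Each entry of the determinant is $O(|z-\xi_i|^{-\nu-D})$ near $\xi_i$. Hence

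$$\tilde W(z)=W(z)\prod_i(z-\xi_i)^{(\nu+D)^2},$$

where the product is over all nodes, is entire.

*A lower bound for $W$.* We check the hypotheses of Lemma 5.4. The upper bounds on $\Omega$ follow from Lemma 5.3(ii) and from $|h|\le1$ on $[0,1]$. Let $H=PF+u$, with $\deg P<\nu$ and $u\in U$, be a combination of the listed functions whose largest coefficient has modulus one. Put $\zeta=\|H\|_{L^2(E)}$. We must show that $\zeta\gtrsim1$, and may assume that $\zeta\le1$.

Choose $i$ with $|h_i|_2=1$, and let $I$ be the middle third of $I_i$. Continue $H$ from $\Omega$ to a neighbourhood of $I$, once through the upper half-plane and once through the lower one. This can be done in two fixed simply connected domains, contained in $|z|<5$ and at positive distance from the nodes.

By (15) and Lemma 5.3(ii), both branches are $\lesssim1$ in these domains. By (3), both are $\lesssim\zeta^\theta$ on $I$. Their difference on $I$ is $\pm2\pi\mathrm i\,Ph_i$. Lemma 5.3(ii) thus gives $|Ph_i|_2\lesssim\zeta^\theta$, and it also gives $|h_i|_1\gtrsim1$. By (4),

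$$|P|_1\lesssim\zeta^\theta.$$

It follows that $\|u\|_{L^2(E)}\lesssim\zeta^\theta$. Since $|u|_5\lesssim1$, (3) gives $\|u\|\lesssim\zeta^{\theta'}$ for some fixed $\theta'>0$. One of the coefficients has modulus one, so $\zeta\gtrsim1$. Lemma 5.4 now yields

$$\sup_E|\tilde W|\gtrsim1.\tag{16}$$

*An upper bound for $W$.* Let $4\le r\le\sqrt L/2$. By Lemma 5.3(ii) at radius $2r$, the derivatives of bounded order of the $u_j$ are $\lesssim r^J$ on $|z|=r$.

The coefficients of $F$ at infinity are the moments of $h$. The first $M$ are at most $\tau$ in modulus, and the others are at most one. Hence $|F(z)|\le\tau+(2/r)^M$ for $|z|\ge r/2$. The derivatives of bounded order of the $z^jF$, $j<\nu$, are therefore $\lesssim\max(\tau,r^{-M})$ on $|z|=r$.

Expand the determinant and apply the maximum principle to $\tilde W$. Together with (16), this gives

$$1\le e^{C_1L}\,r^{DJ}\max(\tau,r^{-M})^\nu,\tag{17}$$

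where $C_1\ge0$ does not depend on $r$. By (14) and the choice of $\nu$,

$$DJ-\nu M\le2pJ-\nu\eta L\le-L.$$

Take $r=4e^{C_1}$, which is allowed for large $n$. If $\tau\le r^{-M}$, the right side of (17) is at most $4^{-L}$, which is impossible. Hence $\tau>r^{-M}\gtrsim1$. ∎
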